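# A Short Proof of Uniform Risk Estimation for Shrinkage Estimators of Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwon (2020) shrinks time-varying fixed effects using a matrix hyperparameter chosen to minimize an unbiased risk estimate (URE). His main theorem says that the URE approximates the loss in $L_1$, uniformly over all positive semidefinite hyperparameters. I give a short, elementary proof under the same conditions: independent observations of fixed dimension, bounded fourth moments, and known variance matrices with eigenvalues bounded away from zero. The proof groups together units with nearly equal variance matrices, after which it suffices to compute the variance of a sum. It gives convergence in $L_2$, and a refinement gives the rate $J^{-1/2}$ in the number of units.

## 1 Introduction

The effect of a teacher, firm or neighborhood is usually estimated from few observations, which makes shrinkage attractive. In the panel model

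$$Y_{ijt}=X_{ijt}'\beta+\theta_{jt}+u_{ijt},$$

each unit $j=1,\dots,J$ has a vector of effects $\theta_j\in\mathbb R^T$. Its least squares estimate $y_j$ has a variance matrix $M_j$ that differs across units. Kwon (2020) multiplies $y_j$ by $\Lambda(\Lambda+M_j)^{-1}$ and selects the positive semidefinite matrix $\Lambda$ by minimizing an unbiased estimate of the risk. This choice is asymptotically as good as the best $\Lambda$ because of his Theorem 4.1, which bounds the gap between the risk estimate and the loss for all $\Lambda$ at once.

I reprove that theorem under its original conditions (Assumption 4.1 below). The difficulty is to bound

$$\sup_\Lambda\Big\|\frac1J\sum_{j=1}^J(\Lambda+M_j)^{-1}X_j\Big\|$$

for independent mean-zero matrices $X_j$, when $\Lambda$ ranges over an unbounded cone.

If all the $M_j$ were equal, the inverse would factor out of the sum and there would be nothing more to do. The same would be true, group by group, if the $M_j$ took finitely many values. So I round the $M_j$ to finitely many values. The rounding error is small for every $\Lambda$, because $\Lambda$ cancels in the difference $(\Lambda+N)-(\Lambda+M)$.

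Appendix A contains the complete argument. It needs no reparametrization, matrix derivatives, stochastic equicontinuity, uniform integrability or maximal inequality, and it invokes no uniform law of large numbers. Appendices B and C prove extensions and are not needed for the main theorem.

## 2 Means model

As in Kwon's theorems, I work directly with independent random vectors $y_1,y_2,\dots$ in $\mathbb R^T$ such that

$$y_j=\theta_j+\varepsilon_j,\qquad E\varepsilon_j=0,\qquad E\varepsilon_j\varepsilon_j'=M_j.$$

The $\theta_j$ are nonrandom and the $M_j$ are known. The errors need not be normal, and the $M_j$ need not be diagonal or commute. Limits are taken as $J\to\infty$ with $T$ fixed.

I write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_k(\cdot)$ for the $k$th largest singular value, and $\mathcal S_T^+$ for the positive semidefinite $T\times T$ matrices. For $T\times T$ matrices, $\|AB\|\le\sigma_1(A)\|B\|$, $\sigma_1(A)\le\|A\|$ and $|\operatorname{tr}A|\le\sqrt T\|A\|$.

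For a random scalar or matrix $\xi$, let $\|\xi\|_{L_2}=(E\|\xi\|^2)^{1/2}$. If the $\xi_j$ are independent, square integrable and mean zero, then

$$\Big\|\sum_j\xi_j\Big\|_{L_2}^2=\sum_j\|\xi_j\|_{L_2}^2. \tag{1}$$

By continuity, all suprema below can be taken over countable dense subsets, so they are measurable.

### 2.1 Risk criteria

The loss of an estimator $\widehat\theta$ is $\ell(\theta,\widehat\theta)=\frac1J\sum_{j=1}^J\|\widehat\theta_j-\theta_j\|^2$, and its risk is the expected loss. Weighted losses are treated in Section 4.2.

## 3 Previous work

Xie et al. (2012) prove uniform convergence of the risk estimate for $T=1$ and normal errors. Their shrinkage factors are monotone in the variance, so a device from Li (1986) reduces the supremum to a maximum of partial sums, which Doob's inequality controls. Matrix shrinkage has no such ordering; see Kwon (2025, footnote 19).

The estimator, the decomposition (6), Theorem 4.1 in its $L_1$ form and the deduction of oracle optimality are due to Kwon (2020). His proof has four stages:

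1. It maps $\mathcal S_T^+$ onto a bounded convex set.
2. It proves pointwise convergence.
3. It bounds a matrix derivative in the new parameter, in order to apply the uniform convergence theorem of Andrews (1992).
4. It verifies uniform integrability to reach $L_1$.

These stages are then repeated for estimated centers and for covariates. The revision, Kwon (2025), also describes its proof as a uniform law of large numbers followed by uniform integrability. I know of no other route to the theorem in the literature, though I have not consulted the 2026 version cited by Barnhard (2026). Barnhard's own oracle inequalities allow nonlinear rules but are set in a Gaussian model.

The ingredients I use are not new. Partitioning the domain of a bounded equicontinuous family is a classical way to get uniform convergence (Ranga Rao, 1962; Dudley, 1969). Weinstein et al. (2018) group scalar observations with similar variances to construct a different estimator. The contribution here is to notice that $(\Lambda+M)^{-1}$, viewed as a function of $M$, is bounded and Lipschitz with constants free of $\Lambda$. The geometry of the hyperparameter space then plays no role.

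## 4 The shrinkage estimator

For $\Lambda\in\mathcal S_T^+$, put $A_j=M_j(\Lambda+M_j)^{-1}$. Given centers $\mu=(\mu_1,\dots,\mu_J)$, Kwon's estimator and risk estimate are

$$\widehat\theta_j(\mu,\Lambda)=\mu_j+\Lambda(\Lambda+M_j)^{-1}(y_j-\mu_j)=y_j-A_j(y_j-\mu_j),$$

$$\mathbf{URE}(\mu,\Lambda)=\frac1J\sum_{j=1}^J\Big(\operatorname{tr}M_j-2\operatorname{tr}(A_jM_j)+\|A_j(y_j-\mu_j)\|^2\Big).$$

I drop $\mu$ from the notation when it is zero.

**Assumption 4.1** (Boundedness)**.** *(i) $a:=\inf_j\sigma_T(M_j)>0$, and (ii) $m:=\sup_j(E\|y_j\|^4)^{1/4}<\infty$.*

By the inequalities of Jensen and Minkowski, (ii) gives

$$\|\theta_j\|\le m,\qquad \|M_j\|\le\operatorname{tr}M_j\le m^2,\qquad E\|\varepsilon_j\|^4\le16m^4. \tag{2}$$

The assumption is therefore equivalent to Assumption 4.1 of Kwon (2020), which lists the boundedness of $\theta_j$ and $M_j$ separately.

**Theorem 4.1** (Uniform convergence)**.** *Under Assumption 4.1,*

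$$\Delta_J:=\sup_{\Lambda\in\mathcal S_T^+}\big|\mathbf{URE}(\Lambda)-\ell(\theta,\widehat\theta(\Lambda))\big|$$

*converges to zero in $L_2$, and hence in $L_1$.*

Oracle optimality follows in the usual way. I allow approximate minimizers, since a minimum over the cone need not be attained.

**Corollary 4.1.** *Let Assumption 4.1 hold, let $\mathcal L\subset\mathcal S_T^+$ be nonempty, and let $\eta_J\to0$ be constants. If $\widehat\Lambda\in\mathcal L$ is measurable and $\mathbf{URE}(\widehat\Lambda)\le\inf_{\mathcal L}\mathbf{URE}+\eta_J$, then*

$$\ell(\theta,\widehat\theta(\widehat\Lambda))-\inf_{\Lambda\in\mathcal L}\ell(\theta,\widehat\theta(\Lambda))\xrightarrow{L_1}0.$$

*Proof.* For each $\Lambda\in\mathcal L$,

$$\ell(\theta,\widehat\theta(\widehat\Lambda))\le\mathbf{URE}(\Lambda)+\eta_J+\Delta_J\le\ell(\theta,\widehat\theta(\Lambda))+\eta_J+2\Delta_J.$$

So the excess loss lies between $0$ and $\eta_J+2\Delta_J$. □

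This contains Theorem 4.2 and Corollary 4.1 of Kwon (2020).

### 4.1 Data-driven centering and covariates

One statement covers both kinds of estimated center. Write $Z\gamma=(Z_1\gamma,\dots,Z_J\gamma)$.

**Theorem 4.2** (Estimated centers)**.** *Let Assumption 4.1 hold. Let $Z_j$ be nonrandom $T\times p$ matrices, with $p$ fixed and $\sup_j\|Z_j\|<\infty$. Let $r_J\ge0$ be random variables, possibly depending on the data, with $\limsup_JEr_J^2<\infty$. Then*

$$\sup_{\|\gamma\|\le r_J,\ \Lambda\in\mathcal S_T^+}\big|\mathbf{URE}(Z\gamma,\Lambda)-\ell(\theta,\widehat\theta(Z\gamma,\Lambda))\big|\xrightarrow{L_1}0. \tag{3}$$

Each of Kwon's sets of centers lies in such a ball. To see this, put $v_J=\frac1J\sum_j\|y_j\|^2$, so that $Ev_J\le m^2$.

*Grand mean* (Kwon, 2025, Theorem 3.1(i)). Here $Z_j=I_T$ and $\gamma=\frac1J\sum_jy_j$. Take $r_J^2=v_J$.

*General location* (Kwon, 2020, Theorem 4.3; 2025, Theorem 3.1(ii)). Here $Z_j=I_T$ and $|\gamma_t|\le q_t$, where $q_t$ is the $1-\tau$ sample quantile of $|y_{1t}|,\dots,|y_{Jt}|$ for a fixed $\tau\in(0,1)$. At least $\tau J$ of these numbers are $q_t$ or larger, so $\tau Jq_t^2\le\sum_jy_{jt}^2$. Take $r_J^2=v_J/\tau$. In particular, the scale family condition (Assumption 4.2 of Kwon, 2020) and the quantile condition (Assumption 3.2 of Kwon, 2025) can be dropped.

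*Covariates* (Kwon, 2020, Theorem 4.4). As there, condition on the covariates and treat them as a fixed bounded sequence for which $Q_J=\frac1J\sum_jZ_j'Z_j$ has a nonsingular limit. The constraint is $\|\gamma\|\le B\|\widehat\gamma\|$, where $B$ is a constant and $\widehat\gamma$ is the pooled least squares coefficient of $y_j$ on $Z_j$. Fitted values are an orthogonal projection of the data, so $\widehat\gamma'Q_J\widehat\gamma\le v_J$. For large $J$, take $r_J^2=B^2v_J/\sigma_p(Q_J)$.

### 4.2 Weighted loss

Suppose the loss for unit $j$ is $(\widehat\theta_j-\theta_j)'W(\widehat\theta_j-\theta_j)$ for a fixed $W\in\mathcal S_T^+$. The $j$th term of the risk estimate becomes

$$\operatorname{tr}(WM_j)-2\operatorname{tr}(WA_jM_j)+\|W^{1/2}A_j(y_j-\mu_j)\|^2.$$

Theorems 4.1 and 4.2 still hold. In their proofs, replace $\operatorname{tr}M_j-\|\varepsilon_j\|^2$ by $\operatorname{tr}(WM_j)-\varepsilon_j'W\varepsilon_j$, and replace the last factor $M_j$ of $X_j$ and $X_j^{(i)}$ by $WM_j$. Only the constants change.

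### 4.3 Rate of convergence

**Theorem 4.3** (Rate)**.** *Under Assumption 4.1, $\|\Delta_J\|_{L_2}\le CJ^{-1/2}$ for all $J$, where $C$ depends only on $T$, $a$ and $m$. Under the conditions of Theorem 4.2, the supremum in (3) has expectation $O(J^{-1/2})$.*

*Remark 4.1.* The rate for $\Delta_J$ cannot be improved. Taking $\Lambda=\lambda I_T$ with $\lambda\to\infty$ shows that $\Delta_J\ge|\frac1J\sum_j(\operatorname{tr}M_j-\|\varepsilon_j\|^2)|$. For standard normal errors, the right side has $L_2$ norm $\sqrt{2T/J}$.

## Appendix A Proof of Theorem 4.1

**Lemma A.1.** *Let Assumption 4.1 hold, and let $X_j$ be independent mean-zero $T\times T$ random matrices with $\|X_j\|_{L_2}\le K$ for all $j$. Then*

$$S_J:=\sup_{\Lambda\in\mathcal S_T^+}\Big\|\frac1J\sum_{j=1}^J(\Lambda+M_j)^{-1}X_j\Big\|\xrightarrow{L_2}0.$$

*Proof.* Fix $\delta>0$. The set $\{M_j:j\ge1\}$ is bounded, so it splits into finitely many nonempty pieces of diameter at most $\delta$, say $n$ of them. Pick a matrix $N_k$ from the $k$th piece, and let $G_k$ be the set of $j\le J$ with $M_j$ in that piece. For $j\in G_k$,

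$$(\Lambda+M_j)^{-1}=(\Lambda+N_k)^{-1}+(\Lambda+M_j)^{-1}(N_k-M_j)(\Lambda+N_k)^{-1}. \tag{4}$$

Every inverse here has operator norm at most $1/a$, whatever $\Lambda\in\mathcal S_T^+$ is. Multiply by $X_j$, sum over $j$, and factor $(\Lambda+N_k)^{-1}$ out of the first term within each group. This gives

$$S_J\le\frac1{aJ}\sum_{k=1}^n\Big\|\sum_{j\in G_k}X_j\Big\|+\frac{\delta}{a^2J}\sum_{j=1}^J\|X_j\|. \tag{5}$$

By (1), each group sum has $L_2$ norm at most $K\sqrt J$. Hence

$$\|S_J\|_{L_2}\le\frac{nK}{a\sqrt J}+\frac{\delta K}{a^2}.$$

Let $J\to\infty$ and then $\delta\to0$. □

*Proof of Theorem 4.1.* Expand the square of $\widehat\theta_j-\theta_j=\varepsilon_j-A_j(y_j-\mu_j)$. The term $\|A_j(y_j-\mu_j)\|^2$ also appears in the risk estimate and cancels. With $X_j=(y_j\varepsilon_j'-M_j)M_j$, what remains is

$$\mathbf{URE}(\mu,\Lambda)-\ell(\theta,\widehat\theta(\mu,\Lambda))=\frac1J\sum_{j=1}^J\Big(\operatorname{tr}M_j-\|\varepsilon_j\|^2+2\operatorname{tr}\big((\Lambda+M_j)^{-1}X_j\big)-2\varepsilon_j'A_j\mu_j\Big). \tag{6}$$

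Setting $\mu=0$ gives

$$\Delta_J\le\Big|\frac1J\sum_{j=1}^J(\operatorname{tr}M_j-\|\varepsilon_j\|^2)\Big|+2\sqrt T\,S_J. \tag{7}$$

By (1) and (2), the first term has $L_2$ norm at most $4m^2/\sqrt J$. Since $Ey_j\varepsilon_j'=M_j$, the independent matrices $X_j$ have mean zero, and

$$E\|X_j\|^2\le m^4E\big(\|y_j\|^2\|\varepsilon_j\|^2\big)\le4m^8.$$

So $S_J\to0$ in $L_2$ by Lemma A.1. □

## Appendix B Proof of Theorem 4.2

Let $z_{ji}$ be the $i$th column of $Z_j$, and put $X_j^{(i)}=z_{ji}\varepsilon_j'M_j$. For each $i\le p$, these matrices are independent and mean zero, with $L_2$ norm at most $m^3\sup_j\|Z_j\|$. Let $S_J^{(i)}$ be the corresponding supremum in Lemma A.1.

When $\mu_j=Z_j\gamma$, the last term of (6) involves

$$\varepsilon_j'A_jZ_j\gamma=\sum_{i=1}^p\gamma_i\operatorname{tr}\big((\Lambda+M_j)^{-1}X_j^{(i)}\big).$$

The supremum in (3) is therefore at most $\Delta_J+2\sqrt T\,r_J\sum_iS_J^{(i)}$. By Cauchy–Schwarz, its expectation is at most

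$$\|\Delta_J\|_{L_2}+2\sqrt T\,\|r_J\|_{L_2}\sum_{i=1}^p\|S_J^{(i)}\|_{L_2}. \tag{8}$$

This tends to zero by Theorem 4.1 and Lemma A.1. □

## Appendix C Proof of Theorem 4.3

The idea is to keep $\delta$ fixed and absorb the rounding error into the quantity being bounded, as in the familiar method of freezing coefficients in elliptic estimates.

Use the groups of Lemma A.1 with $\delta=a/(2\sqrt T)$. By (2), they can be chosen with $n$ bounded in terms of $T$, $a$ and $m$. Fix $J$ and a nonempty group $G_k$. For a family $U=(U_j)_{j\in G_k}$ of independent, mean-zero, square integrable $T\times T$ matrices, define

$$\Phi(U)=\sup_{\Lambda\in\mathcal S_T^+}\Big\|\sum_{j\in G_k}(\Lambda+M_j)^{-1}U_j\Big\|,\qquad |U|^2=\sum_{j\in G_k}E\|U_j\|^2.$$

Let $c$ be the smallest constant such that $\|\Phi(U)\|_{L_2}\le c|U|$ for all such families. It is finite, since the triangle and Cauchy–Schwarz inequalities give $c\le\sqrt J/a$.

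Write $P=(\Lambda+N_k)^{-1}=\sum_{s,t}P_{st}e_se_t'$, where $e_1,\dots,e_T$ is the standard basis, and put $U_j^{st}=(N_k-M_j)e_se_t'U_j$. Each $U^{st}$ is again a family of the kind above and does not depend on $\Lambda$. Moreover,

$$\sum_{s,t}\|U_j^{st}\|^2=\|N_k-M_j\|^2\|U_j\|^2,\qquad\text{so}\qquad\sum_{s,t}|U^{st}|^2\le\delta^2|U|^2.$$

By (4),

$$\sum_{j\in G_k}(\Lambda+M_j)^{-1}U_j=P\sum_{j\in G_k}U_j+\sum_{s,t}P_{st}\sum_{j\in G_k}(\Lambda+M_j)^{-1}U_j^{st}.$$

Since $\sigma_1(P)\le1/a$ and $\|P\|\le\sqrt T/a$, Cauchy–Schwarz gives

$$\Phi(U)\le\frac1a\Big\|\sum_{j\in G_k}U_j\Big\|+\frac{\sqrt T}{a}\Big(\sum_{s,t}\Phi(U^{st})^2\Big)^{1/2}.$$

Take $L_2$ norms, using (1) for the first term and the definition of $c$ for the second:

$$\|\Phi(U)\|_{L_2}\le\Big(\frac1a+\frac{\sqrt T\,\delta}{a}\,c\Big)|U|=\Big(\frac1a+\frac c2\Big)|U|.$$

Thus $c\le1/a+c/2$, that is, $c\le2/a$. Summing over the groups sharpens Lemma A.1 to

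$$\|S_J\|_{L_2}\le\frac{2K}{aJ}\sum_{k=1}^n\sqrt{\#G_k}\le\frac{2K\sqrt n}{a\sqrt J}.$$

Substituting this bound in (7) and (8) proves both claims. □
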